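# Distance covariance in normed spaces: the trace-class threshold and the worst-case decay of eigenvalues

Claude

*Autonomous unpublished manuscript*

We show that the doubly centered distance operator of a probability measure with finite first moment is trace class in every real normed space of dimension at most 3, but need not be in dimension 4. For $m\ge3$, the supremum of its $k$th singular value, over all norms on $\mathbb R^m$ and all probability measures on their unit balls, has exact order $k^{-1/2-1/m-1/(2m-2)}$.

*MSC 2020 subject classifications:* Primary 62H20, 47B10; secondary 52A21, 42B10.

*Keywords and phrases:* Distance covariance, trace class, negative type, Macbeath regions.

Lyons (2018, item (iv)) corrected the null limit theorem for distance covariance in Lyons (2013), because the operator behind it can fail to be trace class. His example is an infinite graph assembled from Paley graphs. In item (vi), he recovered the original statement for spaces of negative type. Here we find the largest dimension in which that statement holds for every norm, as well as the worst-case decay of the eigenvalues in each dimension $m\ge3$.

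**(i)** Let $f$ be a norm on $\mathbb R^m$ and $\mu$ a Borel probability measure with finite first moment. Put
$$a_\mu(x):=\int f(x-y)\,d\mu(y),\qquad D(\mu):=\int a_\mu\,d\mu,$$
$$d_\mu(x,y):=f(x-y)-a_\mu(x)-a_\mu(y)+D(\mu).$$
Let $T_\mu=T^f_\mu$ be the Hilbert–Schmidt operator on $L^2(\mu)$ with kernel $d_\mu$. We write $s_1\ge s_2\ge\cdots$ for singular values; for $T_\mu$, these are the absolute values of the eigenvalues. We write $\|\cdot\|_p$ for Schatten norms, and $|\cdot|$ for the Euclidean norm of a vector or the Lebesgue measure of a set.

Suppose that $\theta_n$ is the empirical measure of $n$ independent samples from $\mu\times\nu$, where $\mu$ and $\nu$ are nondegenerate and have finite first moments. The corrected limit theorem says that
$$n\operatorname{dcov}(\theta_n)\Rightarrow\sum_i\lambda_i(Z_i^2-1)+D(\mu)D(\nu),\tag{1}$$
where $\lambda_i$ are the eigenvalues of $T_\mu\otimes T_\nu$ and $Z_i$ are independent standard normal variables.

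**Theorem 1.** *There is an absolute constant $C$ with the following property. In every real normed space of dimension at most 3, and for every $\mu$ with finite first moment,*
$$\|T_\mu\|_1\le C\,D(\mu)\qquad\text{and}\qquad\operatorname{tr}T_\mu=-D(\mu).$$

Thus, for two such spaces, $\sum_i\lambda_i$ converges absolutely to $D(\mu)D(\nu)$, and the limit in (1) is $\sum_i\lambda_iZ_i^2$. This is the original conclusion of Lyons (2013, Theorem 2.7). The $\lambda_i$ need not be nonnegative.

Give the set of norms on $\mathbb R^m$ the topology of uniform convergence on the Euclidean sphere. It is open in the complete metric space of seminorms, so it is a Baire space.

**Theorem 2.** *Let $m\ge4$ and $f(w,z):=\max\{|w|,|z|\}$ on $\mathbb R^{m-1}\times\mathbb R$. If $\mu$ has finite first moment and is not singular with respect to Lebesgue measure, then $T^f_\mu$ is not trace class. The same holds for a residual set of norms on $\mathbb R^m$.*

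For $m=4$, this $f$ is half the trace norm on $2\times2$ Hermitian matrices, whose eigenvalues are $z\pm|w|$ in Pauli coordinates. The $2\times2$ Gaussian unitary ensemble with the trace-norm distance can therefore replace the Paley graphs.

Our main result is quantitative. Put
$$\beta:=\frac1m+\frac1{2(m-1)},\qquad\alpha:=\frac12+\beta .$$
Note that $\alpha=13/12$ for $m=3$ and $\alpha=11/12$ for $m=4$. Let $\mu_0$ be uniform on $\{|x|\le1/2\}$. From now on, $c$ and $C$ denote positive constants that depend only on $m$.

**Theorem 3.** *Let $m\ge3$.*

(a) *For every norm $f$ on $\mathbb R^m$, every probability measure $\mu$ on $\{f\le1\}$, and every $k\ge1$, we have $s_k(T^f_\mu)\le Ck^{-\alpha}$.*

(b) *For every $k\ge1$, there is a norm $f$ with $|x|/2\le f(x)\le2|x|$ and $s_k(T^f_{\mu_0})\ge ck^{-\alpha}$.*

(c) *For every positive sequence $\eta_k\to0$, a residual set of norms satisfies $\sup_k k^\alpha s_k(T^f_{\mu_0})/\eta_k=\infty$.*

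**(ii)** Every two-dimensional normed space has negative type (Herz, 1963), whereas $\ell_p^3$ does not for $p>2$ (see Koldobsky, 2005, Chapter 6). Thus, the results of Lyons (2018) cover dimension 2 but not dimension 3. For the operator of multidimensional scaling, which uses squared distances, Lim and Mémoli (2022) adapted the Paley example. Ma and Stepanov (2024) showed that this operator is not trace class on real projective spaces of odd dimension at least 3. Neither example is a normed space. A threshold between dimensions 3 and 4 also occurs for embedding in $L_0$ (Kalton, Koldobsky, Yaskin and Yaskina, 2007). That property concerns the sign of the Fourier transform of $\log f$, and we do not use it.

The standard bounds on singular values use the smoothness of the kernel; see Birman and Solomyak (1977) and Delgado and Ruzhansky (2017). A general norm has fewer than $3/2$ derivatives in $L^2_{\rm loc}$. Even for Lebesgue measure, this gives at best the exponent $1/2+3/(2m)$, which is less than $\alpha$ and does not give summability when $m=3$. We know of no earlier determination of the optimal exponent.

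We follow Birman and Solomyak in approximating by piecewise polynomials, but our pieces are a form of Macbeath regions. The count in Lemma 4(c) is a version for convex functions of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount (2019, Theorem 4.2). We prove the summed form that we need by means of the logarithmic Laplace transform, whose use for volume estimates we take from Klartag (2006). The partitions of unity are those for slowly varying metrics in Hörmander (1983, Section 1.4).

**(iii)** We begin with the regions on which a convex function is nearly affine. Let $g:\mathbb R^m\to\mathbb R$ be convex and Lipschitz, with $g(x)-|x|$ bounded below. Its Legendre transform $g^*$ has bounded domain and is bounded on the unit ball. Fix $\epsilon>0$ and define
$$\Delta_x(p):=g(x)+g^*(p)-p\cdot x\ge0,\qquad K_x(t):=\{p\,;\ \Delta_x(p)\le t\epsilon\}.$$
Choose a subgradient $p_x$ of $g$ at $x$, so that $\Delta_x(p_x)=0$. Each $K_x(t)$ with $t>0$ is a convex body, and convexity gives
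$$K_x(t)-p_x\subseteq t\big(K_x(1)-p_x\big)\qquad(t\ge1).\tag{2}$$
The **local norm** at $x$ is
$$N_x(v):=\epsilon^{-1}\max\big\{(p-p')\cdot v\,;\ p,p'\in K_x(1)\big\},$$
and $B_x$ denotes its closed unit ball. By (2), doubling $\epsilon$ changes $N_x$ by a factor of at most 2. Finally, let
$$G(x):=\epsilon\log\int e^{(p\cdot x-g^*(p))/\epsilon}\,dp .$$
This function is smooth and convex, and its Lipschitz constant is at most that of $g$.

**Lemma 4.** (a) *If $y\in x+B_x/2$, then*
$$0\le g(y)-g(x)-p_x\cdot(y-x)\le\epsilon/2\qquad\text{and}\qquad N_x/2\le N_y\le2N_x .$$

(b) *For all $x$ and $v$, we have $\Delta_x(\nabla G(x))\le C\epsilon$ and $\partial_v^2G(x)\ge c\,\epsilon N_x(v)^2$.*

(c) *Every compact set $U$ contains finitely many points $x_i$ with the following properties, where $B_i:=B_{x_i}$. The sets $x_i+B_i/4$ cover $U$. No point lies in more than $C$ of the sets $x_i+B_i/2$. If $U'$ is the union of the latter sets, then*
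$$\sum_i|B_i|^{-1}\le C\epsilon^{-m}\,|\nabla G(U')| .$$

*Proof.* (a) Put $v:=y-x$. By (2),
$$|(p-p_x)\cdot v|\le\tfrac12\max\{\epsilon,\Delta_x(p)\}$$
for all $p$ in the domain of $g^*$. Hence
$$b:=g(y)-g(x)-p_x\cdot v=\sup_p\big[(p-p_x)\cdot v-\Delta_x(p)\big]\in[0,\epsilon/2].$$
Since $\Delta_y(p)=b+\Delta_x(p)-(p-p_x)\cdot v$, we get $K_x(1)\subseteq K_y(2)$ and $K_y(1)\subseteq K_x(2)$. Another use of (2) compares the norms.

(b) Let $\pi$ be the probability measure with density proportional to $e^{-\Delta_x/\epsilon}$. Then $\nabla G(x)$ is the mean of $\pi$, and $\epsilon\,\partial_v^2G(x)=\operatorname{Var}_\pi(p\cdot v)$. By (2), $|K_x(t)|\le t^m|K_x(1)|$ for $t\ge1$. Therefore, the normalizing constant of $\pi$ is comparable to $|K_x(1)|$, and $\int\Delta_x\,d\pi\le C\epsilon$. Jensen's inequality gives the first claim.

For the second, shrink $K_x(1)$ by the factor $1/3$ toward a maximizer of $p\cdot v$, and also toward a minimizer. Both resulting sets have $\pi$-measure at least $c$. The values of $p\cdot v$ on them are separated by at least $\epsilon N_x(v)/3$, which bounds the variance below.

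(c) By (a) and compactness, the sets $B_x$ for $x\in U$ contain a common Euclidean ball. Thus, there is a finite maximal family $x_i\in U$ for which the sets $x_i+B_i/32$ are disjoint. Given $x\in U$, the set $x+B_x/32$ meets some $x_i+B_i/32$. Then $N_{x_i}\le4N_x$ by (a), whence $N_{x_i}(x-x_i)\le5/32<1/4$.

If $z\in x_i+B_i/2$, then $x_i\in z+B_z$ and $B_z/64\subseteq B_i/32$. Comparing volumes shows that this happens for at most $65^m$ indices $i$.

Finally, for $y\in x_i+B_i/32$, parts (a) and (b) place the ellipsoid $\{v\,;\ \partial_v^2G(y)\le c\epsilon\}$ inside $B_i$. Hence $\det\nabla^2G(y)\ge c\,\epsilon^m|B_i|^{-2}$. Integrate this over the disjoint sets $x_i+B_i/32$ and change variables; $\nabla G$ is injective because $\nabla^2G$ is positive definite. $\square$

**(iv)** For a kernel $r\in L^2(\mu\times\nu)$ and real $k\ge0$, let $e_k(r)$ be the distance in $L^2(\mu\times\nu)$ from $r$ to the kernels of rank at most $k$. We identify kernels with their operators. Then $e_k(r)^2=\sum_{j>k}s_j(r)^2$, so for positive integers $k$,
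$$s_{2k}(r)\le e_k(r)/\sqrt k .\tag{3}$$
Say that a convex function $\Gamma$ **controls** a continuous kernel $r$ on $\mathbb R^m\times\mathbb R^m$ if both functions $x\mapsto\Gamma(x-y)\pm r(x,y)$ are convex for every $y$.

**Lemma 5.** *Let $\mu$ be a probability measure on a closed Euclidean ball $U$ of radius 1, and let $\nu$ be a probability measure on $\mathbb R^m$. Suppose that $r$ is controlled by a 1-Lipschitz convex function $\Gamma$ and that $|r|\le\eta$ on $U\times\mathbb R^m$. Then for $k\ge1$,*
$$e_{Ck}(r)^2\le Ck^{-2/m}\min\{\eta,k^{-1/m}\}.$$

*Proof.* Translate so that $U$ is centered at 0. Put $\delta:=k^{-1/m}$ and $\psi(x):=2\sqrt{1+|x|^2}$. Apply Lemma 4 with $\epsilon:=\delta^2$ to
$$g(x):=\psi(x)+\int\big[\Gamma(x-y)-\Gamma(-y)\big]\,d\nu(y).$$
For $v\in B_i/2$, the second difference $g(x_i+v)+g(x_i-v)-2g(x_i)$ is at most $\delta^2$. The contribution of $\psi$ to it is at least $c\min\{|v|^2,|v|\}$, and the remaining contribution is nonnegative. Thus, $B_i$ has diameter at most $C\delta$, and bounded overlap gives $\sum_i|B_i|\le C$. Also $\sum_i|B_i|^{-1}\le C\delta^{-2m}$, since $g$ is 3-Lipschitz. By the Cauchy–Schwarz inequality, there are at most $Ck$ indices $i$.

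Choose $V_i\subseteq B_i/2$ with at most $C$ points such that $B_i/2\subseteq V_i+B_i/4$. Comparing support functions shows that $B_i/4\subseteq\operatorname{conv}V_i$. Define
$$S_i(y):=\sum_{v\in V_i}\big[\Gamma(x_i+v-y)+\Gamma(x_i-v-y)-2\Gamma(x_i-y)\big].$$
Then $0\le S_i\le C\delta$ and $\int S_i\,d\nu\le C\delta^2$.

On $x_i+\operatorname{conv}V_i$, a convex function exceeds a supporting affine function at $x_i$ by at most the sum of its second differences over $V_i$. Apply this to $\Gamma(\cdot-y)\pm r(\cdot,y)$ and subtract. We find that $r(\cdot,y)$ is within $S_i(y)$ of an affine function on $x_i+B_i/4$. On $U$, it is also within $\eta$ of the zero function.

Partition $U$ into Borel sets $A_i\subseteq x_i+B_i/4$. Let $P$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are affine on each $A_i$. Its rank is at most $Ck$, and
$$\big\|(I-P)r(\cdot,y)\big\|_{L^2(\mu)}^2\le\sum_i\mu(A_i)\min\{\eta,S_i(y)\}^2\le C\min\{\eta,\delta\}\sum_i\mu(A_i)S_i(y).$$
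Integrating with respect to $\nu$ finishes the proof. $\square$

**(v)** We now use homogeneity. It allows us to subtract a kernel of rank $Ck$ so that Lemma 5 applies with $\eta$ of order $k^{-1/(m-1)}$.

By John's theorem, we may assume in (v)–(vii) that $|x|\le f(x)\le\sqrt m\,|x|$. Fix a smooth, radially nonincreasing function $\chi_0$ equal to 1 for $|x|\le2$ and to 0 for $|x|\ge4$. Put $\chi(x):=\chi_0(x)-\chi_0(2x)$ and $F:=\chi f$. Then $F$ is supported in $U:=\{1\le|x|\le4\}$, and
$$f(x)=\sum_{l\ge0}2^{-l}F(2^lx)\qquad(|x|\le2).\tag{4}$$

**Lemma 6.** *Let $m\ge3$. If $\mu$ is a probability measure on a Euclidean ball of radius 1 and $\nu$ is a probability measure on $\mathbb R^m$, then $e_k\big(F(x-y)\big)\le C(1+k)^{-\beta}$ for all $k\ge0$.*

*Proof.* We may center the ball at 0. For each $j\ge0$, apply Lemma 4 to $g=f$, the annulus $U$, and $\epsilon=2^{-j}$. Denote the resulting objects by $G_j$, $x_{ji}$, $B_{ji}$ and $N_{ji}$. Let $\ell_{ji}$ be the chosen supporting linear function of $f$ at $x_{ji}$.

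Here $g^*$ is 0 on the dual unit ball $K$ and infinite elsewhere. For $x\in U$, the set $K_x(1)$ contains $(1-t)p_x+tK$ with $t=\epsilon/(2f(x))$. Hence
$$N_x(v)\ge f(v)/f(x)\ge c|v| .\tag{5}$$
In particular, $f\ge1/2$ on $U'$. By Lemma 4(b), $\nabla G_j(y)\cdot y\ge(1-C\epsilon)f(y)$ for $y\in U'$. Thus, all points of $\nabla G_j(U')$ have dual norm in $[1-C\epsilon,1]$. This shell has volume at most $C\epsilon$, whence
$$\sum_i|B_{ji}|^{-1}\le C2^{j(m-1)}.\tag{6}$$

Call a smooth function $b$ **adapted** to $(j,i)$ if it is supported in $x_{ji}+B_{ji}/3$ and
$$|\partial_{v_1}\cdots\partial_{v_s}b|\le C\,N_{ji}(v_1)\cdots N_{ji}(v_s)\qquad(0\le s\le3).$$
Mollify the indicator of $x_{ji}+\frac7{24}B_{ji}$ in coordinates that put $B_{ji}$ in John position. This gives an adapted function $\zeta_{ji}$ with values in $[0,1]$ that equals 1 on $x_{ji}+B_{ji}/4$. By Lemma 4(a) and bounded overlap, the functions $\varphi_{ji}:=\zeta_{ji}\prod_{i'<i}(1-\zeta_{ji'})$ are adapted too. For each $j$, they sum to 1 on $U$. Put
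$$F_j:=\chi\sum_i\varphi_{ji}\ell_{ji},\qquad\text{so that}\quad|F-F_j|\le2^{-j}.$$

Suppose that $z$ lies in the supports of both $\varphi_{ji}$ and $\varphi_{j'i'}$, where $j'\in\{j-1,j\}$. Then $N_{ji}$ and $N_{j'i'}$ are comparable. By Lemma 4(a), both $\ell_{ji}$ and $\ell_{j'i'}$ are within $2^{-j}$ of $f$ on $z+cB_{ji}$. Since they are linear,
$$|(\ell_{ji}-\ell_{j'i'})(z)|\le C2^{-j},\qquad|(\ell_{ji}-\ell_{j'i'})(v)|\le C2^{-j}N_{ji}(v)\quad\text{for all }v.\tag{7}$$

We draw two consequences. First, near $z\in\operatorname{supp}\varphi_{ji}$, write $F_j=\chi\ell_{ji}+\chi\sum_{i'}\varphi_{ji'}(\ell_{ji'}-\ell_{ji})$. By (5), (7) and Lemma 4(b),
$$|\partial_v^2F_j|\le C\,\partial_v^2(\psi+G_j),\tag{8}$$
where $\psi$ is as in Lemma 5. Second, $F_J=\sum_{j\le J}\sum_ib_{ji}$, where
$$b_{0i}:=\chi\varphi_{0i}\ell_{0i},\qquad b_{ji}:=\chi\varphi_{ji}\sum_{i'}\varphi_{j-1,i'}\,(\ell_{ji}-\ell_{j-1,i'})\quad(j\ge1),$$
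and each $2^jb_{ji}$ is adapted to $(j,i)$.

Fix $J\ge0$ and put $L_j:=2^{(J-j)/2}$ for $j\le J$. We approximate each kernel $b_{ji}(x-y)$ separately. By John's theorem, there is a linear map $S$, depending on $(j,i)$, with
$$S[-1,1]^m\subseteq B_{ji}/6\subseteq C\,S[-1,1]^m .$$
Fix a smooth $\omega$ supported in $[-1,1]^m$ whose integer translates sum to 1. For $a\in\mathbb Z^m$, let $P_{a,y}$ be the Taylor polynomial of degree 2 of $b_{ji}(\cdot-y)$ at $Sa/L_j$. Define
$$A_{ji}(x,y):=\sum_a\omega(L_jS^{-1}x-a)\,P_{a,y}(x),\qquad H_{ji}(x,y):=b_{ji}(x-y)-A_{ji}(x,y).$$
The kernel $H_{ji}$ vanishes unless $x-y\in x_{ji}+B_{ji}/2$. Taylor's theorem and the product rule give
$$|H_{ji}|\le C2^{-j}L_j^{-3},\qquad|\partial_v^2H_{ji}|\le C2^{-j}L_j^{-1}N_{ji}(v)^2,\tag{9}$$
with derivatives taken in $x$.

By (5), $B_{ji}$ has diameter at most $C$. A comparison of volumes shows that at most $CL_j^m/|B_{ji}|$ indices $a$ contribute to $A_{ji}$ on $\{|x|\le1\}$. By (6), and because $m/2<m-1$, the rank of $A:=\sum_{j\le J}\sum_iA_{ji}$ in $L^2(\mu\times\nu)$ is at most
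$$C\sum_{j\le J}2^{(J-j)m/2}\,2^{j(m-1)}\le C2^{J(m-1)}.$$

The remainder is
$$r(x,y):=F(x-y)-A(x,y)=(F-F_J)(x-y)+\sum_{j\le J}\sum_iH_{ji}(x,y).$$
By (9) and bounded overlap, $|r|\le C2^{-J}$. We claim that $r$ is controlled by
$$\Gamma:=C\Big(f+\psi+\sum_{j\le J}L_j^{-1}G_j\Big).$$
Indeed, the distributional Hessian of $F$ is $\chi\nabla^2f$ plus a bounded term supported in $U$, so $f+C\psi\pm F$ are convex. The term $F_J$ is covered by (8). Finally, (9) and Lemma 4 give
$$\sum_i|\partial_v^2H_{ji}(x,y)|\le CL_j^{-1}\,\partial_v^2G_j(x-y).$$
This proves the claim.

Since $\sum_jL_j^{-1}\le C$, the function $\Gamma$ is $C$-Lipschitz. Apply Lemma 5 to $r/C$ with $k:=2^{J(m-1)}$ to obtain
$$e_{Ck}\big(F(x-y)\big)^2\le Ck^{-2/m}2^{-J}=Ck^{-2\beta}.$$
Other values of $k$ follow from the monotonicity of $e_k$ and the boundedness of $F$. $\square$

**(vi)** *Proof of Theorem 3(a).* We show more generally that for all probability measures $\mu,\nu$ on $\{f\le1\}$,
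$$s_k\big(f(x-y)\big)\le Ck^{-\alpha}\qquad\text{in }L^2(\mu\times\nu).\tag{10}$$

Fix $k\ge1$ and $l\ge0$. Partition $\mathbb R^m$ into cubes $Q$ of diameter $2^{-l}$, and keep those with $\mu(Q)>0$; there are at most $C2^{lm}$. Let $Q^*$ be the closed $4\cdot2^{-l}$-neighborhood of $Q$, and put $w_Q:=\mu(Q)+\nu(Q^*)$. Then $\sum_Qw_Q\le C$.

The kernel $2^{-l}F(2^l(x-y))$ vanishes almost everywhere off the disjoint sets $Q\times Q^*$. On each of these that has positive measure, rescale, normalize the measures, and apply Lemma 6 with rank at most $k2^{-l}w_Q$. The total rank is at most $Ck2^{-l}$, and the squared error is at most
$$C4^{-l}\sum_Q\mu(Q)\nu(Q^*)\,(k2^{-l}w_Q)^{-2\beta}\le Ck^{-2\beta}\,2^{-l(2-2\beta)}\sum_Qw_Q^{2-2\beta}.$$
If $m\ge4$, then $2-2\beta>1$ and the last sum is at most $C$. If $m=3$, then $2-2\beta=5/6$ and Hölder's inequality bounds the sum by $C2^{l/2}$. In both cases, the error is at most $Ck^{-\beta}2^{-l/6}$.

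Summing over $l$ and using (4), we get $e_{Ck}\big(f(x-y)\big)\le Ck^{-\beta}$. Now (3) and the boundedness of the kernel give (10). Finally, $T_\mu$ is the compression of the kernel $f(x-y)$ to the functions of mean zero, and compression does not increase singular values. $\square$

**(vii)** *Proof of Theorem 1.* By enlarging the space, we may take $m=3$. Since $a_\mu$ has mean $D(\mu)$, we may translate so that $\int f\,d\mu=a_\mu(0)\le D(\mu)$. Put
$$\kappa(x,y):=f(x-y)-f(x)-f(y).$$
Then $|\kappa(x,y)|\le2\min\{f(x),f(y)\}$, so $\kappa\in L^2(\mu\times\mu)$. The operator $T_\mu$ is the compression of $\kappa$ to the functions of mean zero. It therefore suffices to bound $\|\kappa\|_1$.

For $i\in\mathbb Z$, let $E_i:=\{2^{i-1}<f\le2^i\}$. When $\mu(E_i)>0$, let $\mu^i$ be $\mu$ conditioned on $E_i$. Fix $i\le j$ and regard $\kappa$ as a kernel in $L^2(\mu^i\times\mu^j)$. We have two bounds on its singular values.

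At scale $2^j$, the kernel $\kappa$ differs from $f(x-y)$ by a kernel of rank at most 2, so (10) gives $s_k\le C2^jk^{-13/12}$. At scale $2^i$, we apply Lemma 5 to $f(x-y)-f(y)$. This kernel is controlled by $f$, is bounded by $f(x)$ in absolute value, and differs from $\kappa$ by rank at most 1. Since $m=3$, we obtain $e_{Ck}\le C2^ik^{-1/2}$, whence $s_k\le C2^i/k$.

Use the second bound for $k\le2^{12(j-i)}$ and the first for larger $k$. The trace norm in $L^2(\mu^i\times\mu^j)$ is then at most $C2^i(1+j-i)$.

Put $u_i:=\big(2^i\mu(E_i)\big)^{1/2}$. Since $\kappa$ is symmetric and vanishes when either argument is 0,
$$\|\kappa\|_1\le C\sum_{i,j}u_iu_j\,2^{-|i-j|/2}\big(1+|i-j|\big)\le C\sum_iu_i^2\le C\int f\,d\mu\le C\,D(\mu).$$

It remains to compute the trace. Let $P_{N,t}$ be the projection onto the functions that vanish off $[-N,N)^3$ and are constant on dyadic cubes of side $2^{-t}$. Let $t\to\infty$ and then $N\to\infty$. These projections converge strongly to the identity, so $\operatorname{tr}(P_{N,t}T_\mu P_{N,t})\to\operatorname{tr}T_\mu$. Since $d_\mu$ is continuous and integrable on the diagonal, the same iterated limit equals
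$$\int d_\mu(x,x)\,d\mu(x)=\int\big(D(\mu)-2a_\mu\big)\,d\mu=-D(\mu).\qquad\square$$

**(viii)** We now construct the norms for the lower bound. The idea is to perturb the Euclidean norm along the surfaces of many narrow circular cones. The Fourier transform of each perturbation concentrates near a dual cone, and we use just enough cones for these neighborhoods to have the total volume of a ball of frequencies.

Put $q:=m-1\ge2$ and write $x=(w,z)\in\mathbb R^q\times\mathbb R$. For an integer $M\ge1$, set
$$h:=M^{1-q},\qquad R:=M/h=M^q,\qquad\Lambda:=R^m .$$
Note that $M^{-4}h^3=\Lambda^{-2\beta}$ and $M^{-2q}h^q=\Lambda^{-1}$.

Fix a nonzero smooth real function $\varphi_0$ supported in $[-1/4,1/4]$, and let $\varphi$ be its $q$th derivative. Let $u_a$ run through the points of $(10/M)\mathbb Z^q$ in the unit ball; their number is comparable to $M^q$. For signs $\sigma_a$ to be chosen, define
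$$\rho(u):=h\,\varphi\Big(\frac{|u|-1}h\Big),\qquad P(u):=M^{-2}\sum_a\sigma_a\,\rho\big(M(u-u_a)\big).$$

**Lemma 7.** *There is $c_0>0$, depending only on $m$, such that for all $M$ and all signs, there are norms $f_0,f_1$ between $|x|/2$ and $2|x|$ with*
$$f_1(w,z)-f_0(w,z)=c_0\,zP(w/z)\qquad(z>0).$$

*Proof.* Choose a smooth function $\Phi$ on $\mathbb R$ that vanishes on $(-\infty,-1/2]$, is affine on $[1/2,\infty)$, and satisfies $\Phi''\ge|\varphi''|$. Then $\Phi$ and $\Phi\pm\varphi$ are convex and nondecreasing. Therefore $\Theta(u):=h\,\Phi\big((|u|-1)/h\big)$ and $\Theta\pm\rho$ are smooth convex functions on $\mathbb R^q$. On $3/2\le|u|\le2$, the derivatives of $\Theta$ up to order 2 are bounded independently of $h$.

Multiply $\Theta$ by a fixed smooth cutoff equal to 1 for $|u|\le3/2$ and to 0 for $|u|\ge2$, and call the product $\Theta_0$. Then $\Theta_0$ and $\Theta_0\pm\rho$ are bounded by $C$ and have Hessians at least $-CI$. The same is true of
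$$Q_0(u):=M^{-2}\sum_a\Theta_0\big(M(u-u_a)\big)\qquad\text{and}\qquad Q_1:=Q_0+P,$$
because terms with different indices $a$ have disjoint supports. Both functions vanish for $|u|\ge3$. Thus, for small $c_0$, the functions $\sqrt{1+|u|^2}+c_0Q_i(u)$ are convex.

Define $f_i(w,z):=|(w,z)|+c_0|z|\,Q_i(w/z)$, where the second term is 0 if $z=0$. This function is continuous, even and positively homogeneous. For small $c_0$, it lies between $|x|/2$ and $2|x|$. On $\{z>0\}$, it is the perspective of a convex function, so it is convex there, and hence on $\{z<0\}$. It equals the Euclidean norm near each nonzero point with $z=0$. It is therefore convex on every segment that misses 0, and by continuity on every segment. $\square$

Fix a smooth function $\gamma$ supported in $[1/2,5]$ and equal to 1 on $[1,4]$. Put $V(w,z):=\gamma(z)\,z\,\rho(w/z)$. Our convention is $\widehat V(\xi,\tau):=\iint V(w,z)e^{-i(\xi\cdot w+\tau z)}\,dw\,dz$.

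**Lemma 8.** *We have*
$$|\widehat V(\xi,\tau)|\le Ch^{(q+3)/2}\,(1+h|\xi|)^{-q}\sum_\pm\big(1+\big|\tau\pm|\xi|\big|\big)^{-1}.$$

*Proof.* Write $t:=|\xi|$. At radius $t\ge0$, the Fourier transform of surface measure on the unit sphere of $\mathbb R^q$ has the form $\sum_\pm e^{\pm it}a_\pm(t)$, where
$$|a_\pm^{(l)}(t)|\le C_l(1+t)^{-(q-1)/2-l}\qquad(l\ge0);$$
see Sogge (1993, Theorem 1.2.1). In polar coordinates with $|w|=z(1+hs)$, we obtain
$$\widehat V(\xi,\tau)=h^2\sum_\pm\int e^{i(\pm t-\tau)z}A_\pm(z)\,dz,\qquad A_\pm(z):=\int\varphi(s)\,b_\pm(s,z)\,e^{\pm ihtzs}\,ds,$$
where
$$b_\pm(s,z):=\gamma(z)z^{q+1}(1+hs)^{q-1}a_\pm\big(z(1+hs)t\big).$$
For $|s|\le1/4$, $l\le q+1$ and $j\le1$, we have $|\partial_s^l\partial_z^jb_\pm|\le Ch^l(1+t)^{-(q-1)/2}$. The derivative $A_\pm'$ has the same form as $A_\pm$, with $b_\pm$ replaced by $\partial_zb_\pm\pm ihts\,b_\pm$.

If $ht\le1$, use $\varphi=\varphi_0^{(q)}$ and move the $q$ derivatives onto the other factors. This gives
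$$|A_\pm|+|A'_\pm|\le C\big(h(1+t)\big)^q(1+t)^{-(q-1)/2}\le Ch^{(q-1)/2}.$$
If $ht\ge1$, integrate by parts $q+1$ times against the exponential instead. This gives
$$|A_\pm|+|A'_\pm|\le C(ht)^{-q}\,t^{-(q-1)/2}\le Ch^{(q-1)/2}(ht)^{-q}.$$
One integration by parts in $z$ now yields the lemma. $\square$

**(ix)** *Proof of Theorem 3(b).* Let
$$X:=\{|w|\le10,\ 2\le z\le4\},\qquad Y:=\{|w|\le1,\ 0\le z\le1\}.$$
Put $W(w,z):=\gamma(z)\,zP(w/z)$. Let $S:L^2(Y)\to L^2(X)$ be the operator with kernel $W(x-y)$, taken with respect to Lebesgue measure. On $X\times Y$, this kernel equals $(f_1-f_0)(x-y)/c_0$.

For every $y\in Y$, the set $X-y$ contains the part of the support of $W$ where $2\le z\le3$. Thus, for every choice of signs,
$$\|S\|_2^2\ge c\int P^2\ge cM^{-4}h^3=c\Lambda^{1-2\alpha}.\tag{11}$$

To bound $\|S\|_4$, we enlarge $X$ to $\mathbb R^m$. Then $S^*S$ has as its kernel the autocorrelation of $W$ evaluated at $y-y'$, for $y,y'\in Y$. By Plancherel's theorem,
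$$\|S\|_4^4\le C\int|\widehat W|^4.$$

We have $W=\sum_a\sigma_aW_a$, where $W_a(w,z):=M^{-2}V\big(M(w-zu_a),z\big)$. Hence
$$\widehat W_a(\xi,\tau)=M^{-2-q}\,\widehat V(\xi/M,\ \tau+u_a\cdot\xi),$$
and Lemma 8 gives
$$|\widehat W_a(\xi,\tau)|^2\le C\Lambda^{-2\alpha}\,(1+|\xi|/R)^{-2q}\sum_\pm\big(1+\big|\tau+u_a\cdot\xi\pm|\xi|/M\big|\big)^{-2}.$$
Multiplying two such bounds and integrating in $\tau$, we get
$$\int|\widehat W_a|^2|\widehat W_{a'}|^2\le C\Lambda^{-4\alpha}\sum_{e\in\{0,\pm2\}}\int_{\mathbb R^q}\frac{(1+|\xi|/R)^{-4q}\,d\xi}{\big(1+\big|(u_a-u_{a'})\cdot\xi+e|\xi|/M\big|\big)^2}.$$

If $a=a'$, the last integral is at most $CR^q$. If $a\ne a'$, then $|u_a-u_{a'}|\ge10/M$. In that case, $(u_a-u_{a'})\cdot\xi+e|\xi|/M$ increases at rate at least $|u_a-u_{a'}|/2$ in the direction of $u_a-u_{a'}$. Integrating first in that direction bounds the integral by $CR^{q-1}/|u_a-u_{a'}|$. Since $q\ge2$, we have $\sum_{a\ne a'}|u_a-u_{a'}|^{-1}\le CM^{2q}$.

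For independent uniform signs, it follows that
$$\mathbf E\int|\widehat W|^4\le3\sum_{a,a'}\int|\widehat W_a|^2|\widehat W_{a'}|^2\le C\Lambda^{-4\alpha}\big(M^qR^q+M^{2q}R^{q-1}\big).$$
Both terms in parentheses equal $\Lambda$. We may therefore fix signs such that
$$\|S\|_4^4\le C\Lambda^{1-4\alpha}.\tag{12}$$

By (12) and the Cauchy–Schwarz inequality,
$$\sum_{j\le c_1\Lambda}s_j(S)^2\le C\sqrt{c_1}\,\Lambda^{1-2\alpha}$$
for every $c_1>0$. By (10), applied to $f_0$ and $f_1$ after rescaling, $s_j(S)\le Cj^{-\alpha}$. Hence for $C_1\ge1$,
$$\sum_{j>C_1\Lambda}s_j(S)^2\le C(C_1\Lambda)^{1-2\alpha}.$$
Choose $c_1$ small and $C_1$ large, depending only on $m$. By (11), the indices between $c_1\Lambda$ and $C_1\Lambda$ then contribute at least $c\Lambda^{1-2\alpha}$. Thus,
$$s_{\lfloor c_1\Lambda\rfloor+1}(S)\ge c\Lambda^{-\alpha}.$$

Given $k$, take the least $M$ with $c_1\Lambda\ge2k$. Then $\Lambda\le Ck$ and $s_{2k+1}(S)\ge ck^{-\alpha}$. The sets $X$ and $Y$ lie in $\{|x|\le11\}$, which dilation by $1/22$ carries to the support of $\mu_0$. Double centering changes a kernel by rank at most 2. Therefore,
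$$s_k(T^{f_0}_{\mu_0})+s_k(T^{f_1}_{\mu_0})\ge s_{2k-1}\big(T^{f_1}_{\mu_0}-T^{f_0}_{\mu_0}\big)\ge c\,s_{2k+1}(S)\ge ck^{-\alpha}.$$
One of $f_0$ and $f_1$ is the required norm. $\square$

*Proof of Theorem 3(c).* For each positive integer $N$, the set
$$\mathcal Z_N:=\big\{f\,;\ s_k(T^f_{\mu_0})\le N\eta_kk^{-\alpha}\text{ for all }k\big\}$$
is closed. Suppose that it has an interior point $f$. Then there is $t>0$ such that $f+tg\in\mathcal Z_N$ for every norm $g\le2|\cdot|$. Since $T^{f+tg}_{\mu_0}=T^f_{\mu_0}+tT^g_{\mu_0}$, we get
$$s_{2k-1}(T^g_{\mu_0})\le2N\eta_kk^{-\alpha}/t$$
for all such $g$ and all $k$. This contradicts (b) when $k$ is large. Thus, $\bigcup_N\mathcal Z_N$ is meager. $\square$

**(x)** It remains to prove Theorem 2. Let $\mathcal A$ be the algebra of Fourier transforms of functions in $L^1(\mathbb R^m)$. We use the local form of Wiener's lemma (Wiener, 1932): if $v\in\mathcal A$ and $v(0)\ne0$, then $1/v$ agrees near 0 with a member of $\mathcal A$.

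**Lemma 9.** *Suppose that $T^f_\mu$ is trace class for some $\mu$ that has finite first moment and is not singular with respect to Lebesgue measure. Then on each bounded set, $f$ agrees with a member of $\mathcal A$. Consequently, $T^f_\nu$ is trace class for every compactly supported $\nu$.*

*Proof.* Choose a bounded Borel set $E$ with $|E|>0$ on which $\mu$ has a density bounded away from 0 and $\infty$. Compress $T_\mu^f$ to $E$, remove the centering terms, which have finite rank, and divide out the density. We find that $f(x-y)$ is a trace-class kernel on $L^2(E)$ for Lebesgue measure. Thus,
$$\mathbf 1_E(x)\,f(x-y)\,\mathbf 1_E(y)=\sum_js_j\,g_j(x)h_j(y),$$
where $g_j,h_j$ are unit vectors in $L^2(E)$ and $\sum_js_j<\infty$. Put $x=y+t$ and integrate in $y$; this is a bounded operation from $L^2(E\times E)$ to $L^1(\mathbb R^m)$. For almost every $t$, we obtain
$$f(t)\,|E\cap(E-t)|=\sum_js_j\int g_j(y+t)h_j(y)\,dy .$$
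By Plancherel's theorem, the series converges in $\mathcal A$. Both sides are continuous, so they agree everywhere. The function $t\mapsto|E\cap(E-t)|$ also belongs to $\mathcal A$ and is positive at 0. By Wiener's lemma, $f$ agrees near 0 with a member of $\mathcal A$. Homogeneity extends this to every bounded set.

If $\nu$ has compact support, we may now write $f(x-y)=\int e^{i\xi\cdot x}e^{-i\xi\cdot y}u(\xi)\,d\xi$ for $x,y$ in that support, with $u\in L^1$. This is an absolutely convergent integral of rank-one operators of norm 1 on $L^2(\nu)$, so it is trace class. $\square$

*Proof of Theorem 2.* Suppose that $T_\mu^f$ is trace class for $f(w,z)=\max\{|w|,|z|\}$ and some $\mu$ as in the statement. Apply Lemma 9, set $z=1$, and restrict $w$ to a three-dimensional subspace. We obtain a finite complex measure $\lambda$ on $\mathbb R^3$ such that
$$\max\{|w|,1\}=\int e^{i\xi\cdot w}\,d\lambda(\xi)\qquad(|w|\le2).$$
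We now use the smoothness of radial Fourier transforms, as in Schoenberg (1938). Averaging over spheres gives
$$\max\{r,1\}=\int\frac{\sin(r|\xi|)}{r|\xi|}\,d\lambda(\xi)\qquad(0<r<2).$$
The derivative of the integrand in $r$ is bounded by $2/r$ in absolute value. Hence the right side is differentiable at $r=1$, whereas the left side is not. This contradiction proves the first assertion.

For the second, note that $\alpha<1$ when $m\ge4$. Theorem 3(c) with $\eta_k:=k^{\alpha-1}$ gives a residual set of norms with $\sup_kk\,s_k(T^f_{\mu_0})=\infty$. For these norms, $T^f_{\mu_0}$ is not trace class. By Lemma 9, neither is $T^f_\mu$ for any $\mu$ as in the statement. $\square$

Combining Lemma 9 with Theorem 1 gives a consequence that does not mention operators. Every norm on $\mathbb R^3$ agrees on each bounded set with the Fourier transform of an integrable function. The preceding proof shows that this is false on $\mathbb R^4$.
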